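# A short rounding error analysis of RCLUPPr

Claude

*Autonomous unpublished manuscript*

**Abstract.** RCLUPPr is a randomized CholeskyQR-type algorithm that computes an LU factorization of a tall-skinny matrix $X$ and then sketches the $L$-factor. Guan, Zou, Wei, Chen, You and Fan [1] bounded the singular values of its preconditioned matrix, its loss of orthogonality and its residual. We give a simpler proof of these bounds. Every error of the preconditioning stage is applied to a vector $x$ and measured against one quantity, $\|LUx\|_2$, where $L$ and $U$ are the computed factors. One lemma and one subspace embedding then replace the seven lemmas and two embeddings of [1]. Only textbook backward error results are quoted, and the stability of CholeskyQR2 is proved along the way. The argument also gives weaker hypotheses, smaller constants and probability $1-p$ in place of $(1-p)^2$.

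**Keywords:** QR factorization, LU factorization, matrix sketching, rounding error analysis

## 1 Introduction

### 1.1 Developments of CholeskyQR-type algorithms

Given $A\in\mathbb R^{m\times n}$ of rank $n$, CholeskyQR forms $G=A^\top A$, computes the Cholesky factorization $G=Y^\top Y$ and solves $VY=A$. We write $[V,Y]=\mathrm{CholeskyQR}(A)$. Two successive passes form CholeskyQR2, which is stable for condition numbers up to about $u^{-1/2}$, where $u$ is the unit roundoff [2]. Harder inputs need a preconditioner. It can come from a shifted Gram matrix [3], from LU factorization with partial pivoting (LUPP) [4], or from a random sketch [5, 6, 7].

### 1.2 RCLUPPr and its analysis

RCLUPPr, introduced in [8], combines the last two ideas.

> **Algorithm 1.** $[Q,R]=\mathrm{RCLUPPr}(X)$, with $X\in\mathbb R^{m\times n}$, $\Omega\in\mathbb R^{s\times m}$ and $m,s\ge n$
>
> 1. $LU=PX$ (LUPP)
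> 2. $L_s=\Omega L$
> 3. $HY_0=L_s$ (thin Householder QR)
> 4. $Y_1=Y_0U$
> 5. $W=XY_1^{-1}$ (substitution)
> 6. $[V,Y_2]=\mathrm{CholeskyQR}(W)$, $[Q,Y_3]=\mathrm{CholeskyQR}(V)$
> 7. $R=Y_3Y_2Y_1$

The only rounding error analysis of RCLUPPr that we know is [1]. Its main result has two parts: $W$ is well conditioned [1, Theorem 3.3], and the computed factorization is accurate [1, Theorem 3.4].

That proof bounds the inverses of the intermediate triangular factors and expands $\Omega PXY_1^{-1}$ around $H$. It then removes $\Omega$ by a second embedding, for the range of $PX$. Orthogonality is quoted from [2], and the residual is obtained by following eight more error matrices through steps 6 and 7.

### 1.3 Innovative points

We never apply $\Omega$ to $X$. We show instead that $\|Xx\|_2$ and $\|Y_1x\|_2$ are both comparable to $\|LUx\|_2$ for every $x$. Since $W$ maps $Y_1x$ almost to $Xx$, this bounds both extreme singular values of $W$. It also bounds $Y_1$ in terms of $X$, which is what the residual requires.

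Such comparisons have precedents. In exact arithmetic they are the usual justification of sketched preconditioners; see [9] and [10, Section 3]. Floating-point versions for a sketch of the input matrix appear in [10, Section 4.7] and [11, Lemma 6.3].

Closest to our viewpoint, Liu and Fasi [12, Theorem 2] measure the quality of a mixed-precision LU-Cholesky preconditioner by the extreme values of $\|Xx\|_2/\|LUx\|_2$. Like [4], they factor $L^\top L$ and require $\kappa_2(L)=O(u^{-1/2})$, so their theorem does not cover RCLUPPr. Our contribution is to reduce the analysis of RCLUPPr, with its explicit constants, to one comparison of this kind.

### 1.4 Outline and notation

Section 2 lists the quoted results. Section 3 states and proves the theorems. Section 4 checks that they contain those of [1], and Section 5 concludes.

From now on $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix $A$ with $n$ columns, $\sigma_n(A)$ is its smallest singular value, $\kappa_2(A)=\|A\|/\sigma_n(A)$, and $|A|$ is its entrywise absolute value. The matrices of Algorithm 1 denote computed quantities, so we omit hats. For $0\le\epsilon<1$ we put

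$$
\alpha=\sqrt{1-\epsilon},\qquad \beta=\sqrt{1+\epsilon},\qquad \mu=mnu+n(n+1)u,\qquad \nu=1.02\,n^2u .
$$

Note that $\alpha\le\beta$ and $\nu\le0.51\mu$.

## 2 Some lemmas

### 2.1 Rounding error analysis

We use the standard floating-point model without underflow or overflow. The constant $\gamma_k=ku/(1-ku)$ is at most $1.02ku$ when $ku\le1/64$.

**Lemma 2.1** ([13, Section 3.5, Theorems 8.5 and 9.3]). *Let $A$ have $k$ columns. Then $|AB-C|\le\gamma_k|A||B|$ in each of the following cases:*

- *$C$ is the computed product of $A$ and $B$;*
- *$A$ and $B$ are the computed LU factors of $C$;*
- *$B$ is nonsingular and triangular, and $A$ is computed from $AB=C$ by substitution, row by row.*

For $k=n$ and $nu\le1/64$, taking norms gives

$$
\|AB-C\|_F\le\frac{\nu}{\sqrt n}\,\|A\|\,\|B\|_F\le\nu\,\|A\|\,\|B\|. \tag{1}
$$

**Lemma 2.2** ([13, Theorem 19.4]). *There is a constant $c>0$ with the following property. The triangular factor $Y$ computed by Householder QR from $A\in\mathbb R^{s\times n}$ satisfies $\|HY-A\|_F\le\gamma_{csn}\|A\|_F$ for some $H$ with orthonormal columns.*

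We will use only that the singular values of $H$ lie in $[0.99,1.01]$. Thus $H$ may equally be the computed factor, with $c$ as in [1, Lemma 2.5 and (17)].

**Lemma 2.3** ([13, Theorems 10.3 and 10.7]). *Let $G\in\mathbb R^{n\times n}$ be symmetric positive definite and let $D=\operatorname{diag}(g_{ii}^{1/2})$. If*

$$
\lambda_{\min}(D^{-1}GD^{-1})>\frac{n\gamma_{n+1}}{1-n\gamma_{n+1}}>0,
$$

*then Cholesky factorization of $G$ runs to completion, and the computed factor satisfies $|Y^\top Y-G|\le\gamma_{n+1}|Y|^\top|Y|$.*

The eigenvalue above is at least $1/\kappa_2(G)$, so the condition $n(n+1)u\,\kappa_2(G)\le1/32$ is sufficient.

### 2.2 Matrix sketching

**Definition 2.4** ([14]). A random matrix $\Omega\in\mathbb R^{s\times m}$ is an *$(\epsilon,p,n)$ oblivious $\ell_2$-subspace embedding* if, for each fixed $n$-dimensional subspace $\mathcal K\subset\mathbb R^m$, with probability at least $1-p$,

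$$
|\langle x,y\rangle-\langle\Omega x,\Omega y\rangle|\le\epsilon\|x\|\|y\|\qquad\text{for all }x,y\in\mathcal K .
$$

Setting $y=x$ gives $\alpha\|x\|\le\|\Omega x\|\le\beta\|x\|$ on $\mathcal K$.

## 3 Theoretical results of RCLUPPr

The errors of steps 1–5 are defined, as in [1], by

$$
\begin{gathered}
LU=PX+\Delta_{lu},\qquad L_s=\Omega L+\Delta_s,\qquad HY_0=L_s+\Delta_h,\\
Y_1=Y_0U+\Delta_y,\qquad WY_1=X+\Delta_x .
\end{gathered}\tag{2}
$$

### 3.1 Settings and main results

**Assumption 3.1.** Steps 2–4 have unit roundoff $u_b\le u$, and all other steps have unit roundoff $u$. As in [1], the model has no separate error for conversion between precisions.

**Assumption 3.2.** The matrix $\Omega$ is an $(\epsilon,p,n)$ oblivious $\ell_2$-subspace embedding, and $12.8\sqrt\mu\le\alpha/\beta$. In particular $\mu<1/163$.

With $t=1.02\,m\sqrt n\,u_b\|\Omega\|_F$, the remaining settings are

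$$
csn\,u_b\le\frac1{64},\qquad \kappa_2(L)\le\frac{\alpha}{25.5\,\bigl(t+csn^{3/2}u_b(\beta+t)\bigr)}, \tag{3}
$$

$$
\kappa_2(L)\,\kappa_2(U)\le\frac{\alpha}{23.6\,n^2u\,\beta}. \tag{4}
$$

All of these follow from the hypotheses of [1]; see Section 4.

**Theorem 3.3** (Singular values of $W$). *Under Assumptions 3.1 and 3.2, (3) and (4), with probability at least $1-p$,*

$$
\frac{4}{5\beta}\le\sigma_n(W)\le\|W\|\le\frac{5}{4\alpha}. \tag{5}
$$

**Theorem 3.4** (Orthogonality and residual). *Under the same hypotheses, with probability at least $1-p$, Algorithm 1 runs to completion and*

$$
\|Q^\top Q-I_n\|_F\le3\,\bigl(mnu+n(n+1)u\bigr), \tag{6}
$$

$$
\|QR-X\|_F\le\frac\beta\alpha\,\bigl(5.1\,n^{3/2}\|X\|_F+3.3\,n^2\|X\|\bigr)\,u . \tag{7}
$$

*The two products in step 7 may be formed in either order.*

Probability enters only once. The unit lower trapezoidal matrix $L$ has rank $n$ and does not depend on $\Omega$. Hence, with probability at least $1-p$,

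$$
\alpha\|Lz\|\le\|\Omega Lz\|\le\beta\|Lz\|\qquad\text{for all }z\in\mathbb R^n. \tag{8}
$$

We prove (5)–(7) for every $\Omega$ that satisfies (3) and (8). Here, as in [1], condition (3) involves $\Omega$ through $t$. The theorems therefore say that the probability that (3) holds and a conclusion fails is at most $p$.

### 3.2 Some lemmas of RCLUPPr

**Lemma 3.5** (Comparison with $\|LUx\|$). *Under the hypotheses of Theorem 3.3 and (8), every $x\in\mathbb R^n$ satisfies*

$$
0.95\,\|LUx\|\le\|Xx\|\le1.05\,\|LUx\|, \tag{9}
$$

$$
0.9\,\alpha\,\|LUx\|\le\|Y_1x\|\le1.1\,\beta\,\|LUx\|. \tag{10}
$$

*Proof.* Since $\|LUx\|\ge\sigma_n(L)\sigma_n(U)\|x\|$, condition (4) gives

$$
\nu\,\|L\|\,\|U\|\,\|x\|\le0.044\,\frac\alpha\beta\,\|LUx\|. \tag{11}
$$

By (1), the left side bounds $\|\Delta_{lu}x\|$. As $P$ preserves norms, (9) follows.

Lemma 2.1 gives $\|\Delta_s\|\le t\|L\|$, so $\|L_s\|\le(\beta+t)\|L\|$ by (8). Lemma 2.2 and (3) then give

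$$
\|HY_0-\Omega L\|\le\bigl(t+1.02\,csn^{3/2}u_b(\beta+t)\bigr)\|L\|\le0.04\,\alpha\,\sigma_n(L).
$$

By (8), $\|HY_0z\|$ thus lies between $0.96\alpha\|Lz\|$ and $1.04\beta\|Lz\|$. The singular values of $H$ lie in $[0.99,1.01]$, so

$$
0.95\,\alpha\|Lz\|\le\|Y_0z\|\le1.051\,\beta\|Lz\|\qquad\text{for all }z .
$$

In particular $\|Y_0\|\le1.051\beta\|L\|$, and (1) and (11) give $\|\Delta_yx\|\le0.047\alpha\|LUx\|$. Since $Y_1x=Y_0Ux+\Delta_yx$, taking $z=Ux$ proves (10). ∎

The second lemma is needed only for Theorem 3.4. It is a condensed version of the argument of Yamamoto, Nakatsukasa, Yanagisawa and Fukaya [2], whose result is quoted in [1]. We include it to keep the proof self-contained.

**Lemma 3.6** (One pass of CholeskyQR). *Let $A\in\mathbb R^{m\times n}$ satisfy $\delta:=\mu\,\kappa_2(A)^2\le1/64$. Then $[V,Y]=\mathrm{CholeskyQR}(A)$ runs to completion, and*

$$
\|Y^\top Y-A^\top A\|_F\le1.04\mu\|A\|^2,\quad \|Y\|\le1.01\|A\|,\quad \|V\|\le1.02,\quad \|V^\top V-I_n\|_F\le2.5\,\delta .
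$$

*Proof.* By Lemma 2.1, the computed symmetric Gram matrix satisfies

$$
\|G-A^\top A\|_F\le1.02\,mnu\|A\|^2\le\sigma_n(A)^2/60 .
$$

So $G$ is positive definite with $\kappa_2(G)\le2\kappa_2(A)^2$. Lemma 2.3 applies and gives $\|Y^\top Y-G\|_F\le1.02\,n(n+1)u\|Y\|^2$.

Let $E=Y^\top Y-A^\top A$. Since $\|Y\|^2\le\|A\|^2+\|E\|_F$, adding the two errors gives $\|E\|_F\le1.02\mu(\|A\|^2+\|E\|_F)$. As $\mu\le1/64$,

$$
\|E\|_F\le1.04\,\mu\|A\|^2=1.04\,\delta\,\sigma_n(A)^2 .
$$

Therefore $0.99\|Ax\|\le\|Yx\|\le1.01\|Ax\|$ for all $x$. For the exact quotient $B=AY^{-1}$, this and (1) give

$$
\|B\|\le\frac1{0.99},\qquad \|B^\top B-I_n\|_F=\|Y^{-\top}EY^{-1}\|_F\le1.1\,\delta,\qquad \|V-B\|_F\le\nu\,\kappa_2(Y)\|V\|\le0.6\,\delta\|V\| .
$$

The first and third bounds imply $\|V\|\le1.02$. Finally,

$$
\|V^\top V-I_n\|_F\le1.1\,\delta+(\|V\|+\|B\|)\,\|V-B\|_F\le2.5\,\delta. \qquad∎
$$

### 3.3 Proof of Theorem 3.3

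By (4), $LU$ has rank $n$. By (10), $Y_1$ is then nonsingular and $\|Y_1\|\le1.1\beta\|L\|\|U\|$.

Put $\omega=\alpha\|W\|$. For a unit vector $y$, let $x=Y_1^{-1}y$ and $r=\|LUx\|$. Then $Wy=Xx+\Delta_xx$ by (2), while (1) and (11) give

$$
\|\Delta_xx\|\le\nu\|W\|\|Y_1\|\|x\|\le0.05\,\omega r .
$$

Now (9) and (10) yield

$$
(0.95-0.05\,\omega)\,r\le\|Wy\|\le(1.05+0.05\,\omega)\,r,\qquad \frac1{1.1\beta}\le r\le\frac1{0.9\alpha}.
$$

Maximizing over $y$ gives $0.9\,\omega\le1.05+0.05\,\omega$, so $\omega\le5/4$. The lower bound then gives $\|Wy\|\ge0.88\,r\ge4/(5\beta)$. This proves (5). ∎

### 3.4 Proof of Theorem 3.4

#### 3.4.1 Orthogonality

By (5), $\kappa_2(W)\le1.6\beta/\alpha$. Assumption 3.2 gives $\mu\kappa_2(W)^2\le(1.6/12.8)^2=1/64$. By Lemma 3.6, the first pass completes and $\|V^\top V-I_n\|_F\le0.04$.

Hence $\kappa_2(V)^2\le1.1$, and Lemma 3.6 applies to the second pass with $\delta\le1.1\mu<1/64$. It gives $\|Q^\top Q-I_n\|_F\le2.75\mu$, which proves (6).

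#### 3.4.2 Residual

The residual telescopes:

$$
QR-X=(WY_1-X)+(VY_2-W)Y_1+(QY_3-V)Y_2Y_1+Q(R-Y_3Y_2Y_1). \tag{12}
$$

The two applications of Lemma 3.6 also gave $\|V\|,\|Q\|\le1.02$ and $\|Y_2\|\le1.01\|W\|$, as well as

$$
\|Y_3^\top Y_3-I_n\|_F\le0.04+1.04\mu\|V\|^2\le0.05 .
$$

In particular $\|Y_3\|,\|Y_3^{-1}\|\le1.03$.

For the last term of (12) we use the standard fact that a nearly orthogonal triangular matrix is nearly diagonal. The off-diagonal part of $Y_3^\top$ is the strictly lower triangular part of $Y_3^\top-Y_3^{-1}=(Y_3^\top Y_3-I_n)Y_3^{-1}$. Its Frobenius norm is therefore at most $0.06$, and so $\bigl\||Y_3|\bigr\|\le1.1$. In either order of multiplication, two uses of Lemma 2.1 give $|R-Y_3Y_2Y_1|\le\gamma_{2n}|Y_3||Y_2||Y_1|$. Thus

$$
\|R-Y_3Y_2Y_1\|_F\le2.2\,\frac\nu{\sqrt n}\,\|Y_2\|\,\|Y_1\|_F .
$$

Applying (1) to the other three terms of (12), we obtain, term by term,

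$$
\|QR-X\|_F\le\nu\|W\|\left(\frac{\|Y_1\|_F}{\sqrt n}+1.04\,\|Y_1\|+1.07\,\|Y_1\|+2.27\,\frac{\|Y_1\|_F}{\sqrt n}\right).
$$

By (9) and (10), $\|Y_1x\|\le1.2\beta\|Xx\|$ for all $x$. Hence $\|Y_1\|\le1.2\beta\|X\|$ and, column by column, $\|Y_1\|_F\le1.2\beta\|X\|_F$. By (5), $1.2\beta\,\nu\|W\|\le1.53\,(\beta/\alpha)\,n^2u$. Since $1.53\cdot3.27<5.1$ and $1.53\cdot2.11<3.3$, this proves (7). ∎

## 4 Discussions

We verify that Theorems 3.3 and 3.4 imply the theorems with the same numbers in [1].

**Hypotheses.** Assumption 3.2 of [1] implies $12.8\sqrt\mu+0.1<\alpha/\beta$, and hence our Assumption 3.2. Condition [1, (7)] implies the first inequality in (3). The second inequality in (3) is the first half of [1, (8)].

The other half of [1, (8)] is imposed there for both unit roundoffs. For $u$, it is (4) with $\beta$ replaced by the larger number $\max(\|\Omega\|,1)(\beta+t)$. The factor $\|\Omega\|$ arises in [1] from the term $\Omega\Delta_{lu}$, which our proof never forms. Finally, [1, Theorem 3.4] assumes $u_b=u$, which we do not need.

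**Conclusions.** The bounds compare as follows.

| | [1] | This paper |
|---|---|---|
| Upper bound on $\lVert W\rVert$ | $1.28/\alpha$ | $1.25/\alpha$ |
| Lower bound on $\sigma_n(W)$ | $0.8/\beta-0.08/\alpha$ | $0.8/\beta$ |
| Orthogonality | $6\mu$ | $3\mu$ |
| Residual | $\Delta_{res}$ | (7) |
| Probability | $(1-p)^2$ | $1-p$ |

The bound on $\sigma_n(W)$ is printed with "$\le$" in [1, (10)]. This is a misprint, since it is proved and used there as a lower bound.

The residual bound of [1] has the form

$$
\Delta_{res}=\frac k\alpha\Bigl[(1.31+1.37a+1.37b)\,n^{3/2}\|X\|_F+(1.36a+1.37b)\,n^2\|X\|\Bigr]u,\qquad \frac1k=\frac{0.8}\beta-\frac\theta\alpha .
$$

Here $a=\sqrt{1+1.03j^2}$ and $b=a^2\sqrt{1+6j^2}$ for a real parameter $j$, so $a,b\ge1$. The proof in [1] has $\theta=0.084$, for which its hypotheses ensure $k>0$. The statement has $\theta=0.1$ and is meaningful only when $k>0$. In both cases $k\ge\beta/0.716$, because $\alpha\le\beta$. Therefore

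$$
\Delta_{res}\ge\frac\beta\alpha\,\bigl(5.65\,n^{3/2}\|X\|_F+3.81\,n^2\|X\|\bigr)\,u,
$$

which exceeds the right side of (7).

The algorithm in [1] forms $R$ as $(Y_3Y_2)Y_1$, while the proof there treats $Y_3(Y_2Y_1)$. Theorem 3.4 covers both.

## 5 Conclusions

The stability of RCLUPPr follows from one fact: the computed preconditioner $Y_1$ and the input $X$ both stretch every vector by about as much as the computed product $LU$ does. This needs only an embedding of the range of $L$. Together with one estimate for CholeskyQR, used twice, and a telescoping identity, it gives both theorems of [1] with weaker hypotheses and smaller constants.
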